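\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ymax}{y_{\mathrm{max}}}
\newcommand{\epsbar}{\overline{\epsilon}}
\newcommand{\amin}{\underline{a}}

\begin{document}
\begin{frontmatter}

\title{Simplifying the Analysis of Reference-Adapting Iterative Learning Control by Convexity}
\author{Claude}
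\date{Autonomous unpublished manuscript}

\begin{abstract}
Reference-adapting Iterative Learning Control (RAILC), due to Meindl, Molinari, Raisch and Seel, enforces output constraints by rescaling the tracking error before each update. This paper gives a short proof of its guarantees for invertible linear plants, provided that the adaptation is feasible and that its safety margin covers the effect of the Q-filter. One identity yields both the output bound and the error recursion. The matrix of that recursion is a convex combination of two fixed matrices, so a triangle inequality replaces the original Euclidean argument and covers every induced norm. For a contractive conventional design with a nonexpansive filter, it also shows exactly when contraction is uniform over the trials. A two-sample example proves that two strict inequalities in the original statements fail in boundary cases.
\end{abstract}

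\end{frontmatter}

\section{Introduction}
In Iterative Learning Control (ILC), a system executes one task many times, and the error measured in each trial is used to correct the input of the next, see \cite{Bristow2006}. A decreasing error norm does not prevent individual output samples from overshooting. When the output must stay within a safe range, an additional mechanism is therefore needed.

Two groups of such mechanisms are relevant here. The first computes the new input by constrained optimization, see, e.g., \cite{Jin2014} and \cite{Liao2022}. The second modifies the reference. \cite{Tan2011} do so to handle input saturation, and \cite{Laracy2020} combine ILC with a robust reference governor. The reference-adapting ILC (RAILC) of \cite{Meindl2020} belongs to this second group. Its main result, Propositions 4--7 of that paper, gives conditions for feasibility, for compliance with an output bound, and for monotonic convergence above a threshold. \cite{Meindl2024} extend RAILC to multi-input multi-output systems with linear constraints. The full text of that extension was not available to us, so our comparison is with the 2020 proof.

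That proof derives the closed-loop dynamics twice, once for the constraint and once for the error. It then shows in an appendix that scaling the update preserves contraction, by choosing a norm-attaining vector and comparing two expanded quadratic forms. This step is tied to the Euclidean norm.

The present paper derives the dynamics once and removes the need for the appendix. An RAILC update is a weighted average of a conventional update and an update that only filters the input. If the former is a contraction and the latter is nonexpansive, any positive weight on the former gives a contraction, whatever the norm. Averaging arguments of this kind are standard for fixed-point iterations, see \cite{Mann1953} and \cite{Combettes2015}. What is contributed here is their use for RAILC, the resulting exact condition for uniform contraction, and an example showing that two boundary cases must be excluded from the original statements.

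Section 2 fixes the notation, and Section 3 recalls the scheme. Section 4 lists the claims to be established, and Section 5 proves them. Section 6 treats the boundary cases by an example, and Section 7 concludes.

\section{Notation}
Trials are indexed by $j\in\mathbb{N}_0=\{0,1,\dots\}$. Bold lower-case letters stand for vectors in $\mathbb{R}^N$ and bold capitals for real $N\times N$ matrices, with $\bI$ the identity. The symbol $\nrm{\cdot}$ is used for an arbitrary vector norm and for the matrix norm it induces. Subscripts $2$ and $\infty$ select the Euclidean norm and the maximum norm.

\section{RAILC in a Nutshell}
Stacking the $N$ samples of a trial, we write the output and the tracking error as
\begin{equation}\label{plant}
\vy_j=\bP\vu_j+\vd\,,\qquad \ve_j:=\vr-\vy_j\,.
\end{equation}
Here $\vu_j$ is the input, $\bP$ is the invertible plant matrix, and the disturbance $\vd$ and the reference $\vr$ do not depend on $j$. Conventional ILC uses $\vu_{j+1}=\bQ(\vu_j+\bL\ve_j)$, with Q-filter $\bQ$ and learning matrix $\bL$. Set
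\begin{equation}\label{FG}
\bF:=\bP\bQ\bP^{-1},\qquad \bG:=\bP\bQ(\bI-\bL\bP)\bP^{-1},
\end{equation}
so that $\bP\bQ\bL=\bF-\bG$. The rate of the conventional design is $\gamma:=\nrm{\bG}$, written $\gamma_2$ or $\gamma_\infty$ for the two special norms.

\begin{Definition}(\textbf{RAILC}, see \cite{Meindl2020}):
Fix an output bound $\ymax>0$ and a margin $\epsbar\geq0$. At trial $j$, let $a_j$ be the largest $a\in[0,1]$ with
\begin{equation}\label{test}
\nrm{\vy_j+a\ve_j}_\infty+a\gamma_\infty\nrm{\ve_j}_\infty+\epsbar\leq\ymax\,.
\end{equation}
The trial is called \emph{feasible} if $a_j$ exists. In that case, the adapted reference and the next input are
\begin{equation}\label{update}
\vr_j:=\vy_j+a_j\ve_j\,,\quad \vu_{j+1}=\bQ\bigl(\vu_j+\bL(\vr_j-\vy_j)\bigr)\,.
\end{equation}
\end{Definition}
Condition (\ref{test}) is the original one with its denominator cleared. It thus remains meaningful when $\gamma_\infty\nrm{\ve_j}_\infty=0$.

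\begin{Definition}(\textbf{Monotonic convergence above a threshold}, see \cite{Seel2017}):
The errors \emph{converge monotonically above} $\kappa\geq0$ if $\nrm{\ve_{j+1}}\leq\nrm{\ve_j}$ for every $j$ with $\nrm{\ve_j}\geq\kappa$.
\end{Definition}

\section{Problem Formulation}
As in the original scheme, the margin has to cover the effect of the Q-filter.
\begin{Assumption}\label{margin}
At each feasible trial $j$ under consideration,
\begin{equation}\label{margineq}
\nrm{(\bI-\bF)(\vr_j-\vd)}_\infty\leq\epsbar\,.
\end{equation}
\end{Assumption}
For a run in which all trials are feasible, define
\begin{align*}
\bM_j&:=\bP\bQ(\bI-a_j\bL\bP)\bP^{-1}, & \hat\gamma&:=\sup_j\nrm{\bM_j}\,,\\
\hat\epsilon&:=\nrm{(\bI-\bF)(\vr-\vd)}\,, & \amin&:=\inf_j a_j\,.
\end{align*}
The original paper writes a maximum for $\hat\gamma$. The supremum also covers runs in which no maximum is attained. In this notation, Propositions 4--7 of \cite{Meindl2020} make the following claims.
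\begin{itemize}
\item[(i)] Trial $j$ is feasible if $\nrm{\vy_j}_\infty\leq\ymax-\epsbar$.
\item[(ii)] After a feasible trial, the output obeys the bound $\ymax$.
\item[(iii)] If $\hat\gamma<1$, the errors converge monotonically above $\hat\epsilon/(1-\hat\gamma)$.
\item[(iv)] In the Euclidean norm, $\gamma<1$ and $\nrm{\bF}\leq1$ imply $\hat\gamma<1$.
\end{itemize}
Two of them are printed in a stronger form than their proofs support. The bound in (ii) is stated as strict, whereas the proof ends with $\nrm{\vy_{j+1}}_\infty\leq\ymax$. The proof of (iv) gives $\nrm{\bM_j}_2<1$ only for individual trials with $a_j>0$. Section 6 shows that both stronger forms are false.

Our task is thus to prove (i)--(iv) with these two necessary corrections. In addition, we give a condition for strictness in (ii), and we prove (iv) in every case in which its conclusion is true.

\section{Guarantees by Convexity}
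The analysis uses the closed-loop dynamics only through the following identity.
\begin{Lemma}\label{lem}
If trial $j$ is feasible, then for every $\vv\in\mathbb{R}^N$,
\begin{equation}\label{identity}
\vv-\vy_{j+1}=\bF(\vv-\vr_j)+a_j\bG\ve_j+(\bI-\bF)(\vv-\vd)\,.
\end{equation}
\end{Lemma}
\begin{pf}
Multiplying the update (\ref{update}) by $\bP$ gives
\begin{align*}
\vy_{j+1}-\vd&=\bF(\vy_j-\vd)+a_j(\bF-\bG)\ve_j\\
&=\bF(\vr_j-\vd)-a_j\bG\ve_j\,.
\end{align*}
Subtract this from $\vv-\vd$.
\end{pf}

We begin with feasibility and the output constraint, i.e., with (i) and (ii).
\begin{Proposition}\label{safe}
Trial $j$ is feasible if $\nrm{\vy_j}_\infty\leq\ymax-\epsbar$. Under Assumption~\ref{margin}, any feasible trial $j$ leads to $\nrm{\vy_{j+1}}_\infty\leq\ymax$. This inequality is strict if (\ref{margineq}) is strict.
\end{Proposition}
\begin{pf}
The solutions of (\ref{test}) in $[0,1]$ form a compact set, which contains $0$ if $\nrm{\vy_j}_\infty\leq\ymax-\epsbar$. For a feasible trial, (\ref{identity}) with $\vv=\vr_j$, followed by (\ref{margineq}) and (\ref{test}), gives
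\[
\nrm{\vy_{j+1}}_\infty\leq\nrm{\vr_j}_\infty+a_j\gamma_\infty\nrm{\ve_j}_\infty+\epsbar\leq\ymax\,.
\]
The first inequality is strict whenever (\ref{margineq}) is.
\end{pf}

For the two claims on convergence, observe that $\bM_j$ lies on the segment from $\bF$ to $\bG$:
\begin{equation}\label{convex}
\bM_j=\bF-a_j\bP\bQ\bL=(1-a_j)\bF+a_j\bG\,.
\end{equation}
\begin{Proposition}\label{mono}
If all trials are feasible and $\hat\gamma<1$, the errors converge monotonically above $\hat\epsilon/(1-\hat\gamma)$.
\end{Proposition}
\begin{pf}
Since $\vr-\vr_j=(1-a_j)\ve_j$, identity (\ref{identity}) with $\vv=\vr$ reads
\begin{equation}\label{error}
\ve_{j+1}=\bM_j\ve_j+(\bI-\bF)(\vr-\vd)\,.
\end{equation}
Hence $\nrm{\ve_{j+1}}\leq\hat\gamma\nrm{\ve_j}+\hat\epsilon$. This is at most $\nrm{\ve_j}$ as soon as $\hat\epsilon\leq(1-\hat\gamma)\nrm{\ve_j}$.
\end{pf}

It remains to decide when the conventional design passes its contraction property on to RAILC.
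\begin{Proposition}\label{rate}
Let all trials be feasible, and let $\gamma<1$ and $\nrm{\bF}\leq1$ in some induced norm. Then, in that norm,
\begin{equation}\label{rateeq}
\forall j\in\mathbb{N}_0,\qquad\nrm{\bM_j}\leq1-a_j(1-\gamma)\,.
\end{equation}
In particular, $\nrm{\bM_j}<1$ whenever $a_j>0$. Moreover, $\hat\gamma<1$ if and only if $\amin>0$ or $\nrm{\bF}<1$.
\end{Proposition}
\begin{pf}
By (\ref{convex}) and the triangle inequality,
\[
\nrm{\bM_j}\leq(1-a_j)\nrm{\bF}+a_j\gamma\,.
\]
The right side is at most $1-a_j(1-\gamma)$ and at most $\max\{\nrm{\bF},\gamma\}$. This proves (\ref{rateeq}) and the sufficiency of either condition. If $\amin=0$ and $\nrm{\bF}=1$, then by (\ref{convex}) the $\bM_j$ come arbitrarily close to $\bF$, so $\hat\gamma\geq1$.
\end{pf}

This completes the proof of the main result. The feasibility argument and the last step of Proposition~\ref{mono} are those of \cite{Meindl2020}; for the latter, see also \cite{Seel2017} and \cite{Meindl2021}. The choices $\vv=\vr_j$ and $\vv=\vr$ in Lemma~\ref{lem} recover the separately derived equations (29) and (40) of the original paper. The single display in the proof of Proposition~\ref{rate} takes the place of its entire appendix, i.e., its Lemma 1, its Proposition 8 and its equations (A.1)--(A.13).

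Altogether, a run with feasible trials that satisfies Assumption~\ref{margin}, $\gamma<1$ and $\nrm{\bF}\leq1$ has the following properties.
\begin{itemize}
\item The bound $\nrm{\vy_j}_\infty\leq\ymax$ holds for all $j\geq1$.
\item By (\ref{error}) and (\ref{rateeq}), each trial satisfies
\[
\nrm{\ve_{j+1}}\leq\bigl(1-a_j(1-\gamma)\bigr)\nrm{\ve_j}+\hat\epsilon\,.
\]
If $\hat\epsilon=0$, e.g., for $\bQ=\bI$, the error norm therefore never increases.
\item If $\amin>0$ or $\nrm{\bF}<1$, the errors converge monotonically above $\hat\epsilon/(1-\hat\gamma)$. For $\amin>0$, this threshold is at most $\hat\epsilon/(\amin(1-\gamma))$.
\item In the remaining case, a threshold still exists, as the original paper asserts: the outputs are bounded, so any $\kappa>\sup_j\nrm{\ve_j}$ qualifies. Such a threshold is vacuous, but the next section shows that there may be no other.
\end{itemize}

\section{Analytical Example}
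The following system shows that the two corrections in Section 4 are necessary. It plays no part in the proofs above. Let $N=2$, $\bP=\bI$ and $\vd=\mathbf{0}$. For a parameter $q\in(0,1]$, choose
\[
\bQ=\begin{bmatrix}q&0\\0&1\end{bmatrix},\;
\bL=\begin{bmatrix}1&0\\ \tfrac12&1\end{bmatrix},\;
\vr=\begin{bmatrix}10\\9\end{bmatrix},\;
\vu_0=\begin{bmatrix}0\\9\end{bmatrix},
\]
together with $\epsbar=2(1-q)$ and $\ymax=10+\epsbar$.

Then $\bF=\bQ$, and the only nonzero entry of $\bG$ is $-\tfrac12$, in the lower left corner. Thus $\gamma_2=\gamma_\infty=\tfrac12$ and $\nrm{\bF}_2=1$. The other standing hypotheses of \cite{Meindl2020} hold as well: $\bP$, $\bQ$ and $\bL$ are invertible, $\nrm{\vy_0}_\infty<\ymax$, and $\nrm{\vr}_\infty\leq\ymax$. Condition (\ref{test}) becomes
\begin{equation}\label{extest}
\nrm{\vy_j+a\ve_j}_\infty+\tfrac{a}{2}\nrm{\ve_j}_\infty\leq10\,.
\end{equation}

For $j=0$, this is $\max\{10a,9\}+5a\leq10$. Hence $a_0=\tfrac15$, $\vr_0=[2\;\;9]^T$ and $\vy_1=[2q\;\;10]^T$. Now suppose that, for some $j\geq1$,
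\begin{equation}\label{extraj}
\vy_j=\begin{bmatrix}2q^j\\10\end{bmatrix},\qquad
\ve_j=\begin{bmatrix}10-2q^j\\-1\end{bmatrix}.
\end{equation}
The value $a=0$ satisfies (\ref{extest}), while for $a>0$ the left side is at least $(10-a)+4a>10$. So $a_j=0$ and $\vy_{j+1}=\bQ\vy_j$. By induction, (\ref{extraj}) holds for all $j\geq1$, and every trial is feasible. Assumption~\ref{margin} is met because the left side of (\ref{margineq}) equals $2q^j(1-q)$ for all $j\geq0$.

Three conclusions follow.
\begin{itemize}
\item For $q=1$, we have $\nrm{\vy_1}_\infty=\ymax$. The strict form of (ii) is false.
\item For every $q$ and every $j\geq1$, we have $\bM_j=\bF$ and thus $\nrm{\bM_j}_2=1$. The unrestricted form of (iv) is false.
\item For $q<1$, the norms $\nrm{\ve_j}_2$, $j\geq1$, increase strictly towards $\sqrt{101}$, and $\nrm{\ve_0}_2=10$. Every valid Euclidean threshold therefore exceeds all error norms of the run, although $\hat\epsilon=10(1-q)$ can be arbitrarily small.
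\end{itemize}

\section{Conclusion}
For feasible trials and a valid margin, the guarantees of RAILC follow from one identity and the triangle inequality. Writing the error matrix as a convex combination removes the quadratic-form argument and the restriction to the Euclidean norm. For a contractive conventional design with $\nrm{\bF}\leq1$, contraction is uniform over the trials exactly when the scaling factors stay bounded away from zero or $\nrm{\bF}<1$. The example shows that the adaptation rule alone does not keep the scaling factors positive, since learning can stop once the output reaches the tightened bound $\ymax-\epsbar$. Conditions on the design data that exclude this behavior are left for future work.

\end{document}
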